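# Learning-augmented online caching: counting mistakes on Belady's cache

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A cache holds $k$ pages and serves a sequence of requests. When the requested page is absent, a *miss* occurs, and an eviction strategy chooses a page to remove. Belady's offline algorithm [3] removes a page whose next request is furthest away and attains the minimum number of misses, $\mathrm{OPT}$. The best online competitive ratio is $k$ for deterministic strategies [16] and $H_k=1+\frac12+\dots+\frac1k$ for randomized ones [6, 10].

Lykouris and Vassilvitskii [8] equipped the algorithm with an oracle that predicts when each page will be requested again. The simplest way to use it is BlindOracle, which evicts the page with the largest prediction.

Skachkov, Ponomaryov, Dorn and Demin [14] analyze such strategies through their *mistakes*, which are evictions of a page when another cached page would be needed later. Their eviction graph shows that any strategy pays at most $\mathrm{OPT}$ plus its number of mistakes. These mistakes are counted on the strategy's own cache, so one bad prediction can be counted arbitrarily often. For example, let $k=2$, let the cache be $\{a,b\}$, and request $c,b,c,b,\dots$ If $a$ has the smallest prediction, BlindOracle keeps it forever and misses on every request, as in [8]. Yet Belady's algorithm faces only one decision on this input.

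We ask what can be guaranteed when **the mistakes are counted on Belady's cache**. At each of Belady's misses, let the oracle nominate a page of Belady's cache, and let $m$ be the number of nominations that are not optimal. Then $m\le\mathrm{OPT}$, and $m$ does not depend on the online algorithm. The fraction $1-m/\mathrm{OPT}$ is the oracle's accuracy on the optimal run.

The difficulty is that an online algorithm does not know Belady's cache. After one wrong eviction it holds a different set of pages, and $m$ promises nothing about nominations from that set. We show that a mistake nevertheless has a bounded price, and we determine this price exactly.

Section 2 reviews earlier bounds, and Section 3 summarizes our results. Section 4 fixes the model, and Section 5 presents two algorithms. Section 6 introduces certificates, which are used in Section 7 to prove the upper bounds. Section 8 gives the lower bounds. Section 9 treats oracles that inspect the cache, and Section 10 concludes.

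## 2 Related Work

Write $\mathrm{OBJ}$ for the number of misses of an algorithm, and call $\mathbb E[\mathrm{OBJ}]-\mathrm{OPT}$ its *regret*. Let $\eta$ be the total absolute error of the predictions.

Improving on Wei [17], Skachkov et al. [14] bounded the cost of BlindOracle by $\min\{\mathrm{OPT}+\eta,\ 3\,\mathrm{OPT}+3\eta/k\}$. They also introduced AlternatingOracle, with ratio $O(1+\sqrt{\eta/(k\,\mathrm{OPT})})$. Rohatgi [11] had proved a logarithmic lower bound. The gap was recently closed.

**Theorem 2.1** (Skachkov et al. [15]). *There is an $H_k$-competitive randomized algorithm with regret*
$$O\Big(\min\Big\{\eta,\ \ \mathrm{OPT}\cdot\log\Big(2+\frac{\eta}{k\,\mathrm{OPT}}\Big),\ \ \mathrm{OPT}\cdot\log k\Big\}\Big).$$
*As a function of $k$, $\eta$ and $\mathrm{OPT}$, this is optimal up to a constant factor.*

The regret of that algorithm is also linear in the number of incorrect predictions. Emek, Kutten and Shi [5] gave an earlier bound of this type.

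The result closest in form to ours concerns *discard predictions*. Each request carries a bit predicting whether Belady's algorithm will evict the page before its next request. Let $\eta_0$ and $\eta_1$ count the incorrect "keep" and "discard" bits over all requests.

**Theorem 2.2** (Antoniadis et al. [1]). *Up to additive constants, a deterministic algorithm achieves regret $(k-1)\eta_0+\eta_1$, and a randomized algorithm achieves regret $2H_k\eta_0+\eta_1$.*

These error measures score every prediction, whereas $m$ scores one nomination per optimal miss. With action predictions [2], the distance to the offline cache is charged at every step for as long as it lasts. The furthest-in-future oracle of Sadek and Eliáš [13] is scored on the algorithm's own queries. Chen et al. [4] observed that, for perfect predictions, it suffices to follow the oracle when Belady's algorithm misses. Our algorithms do exactly this when $m=0$.

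In imitation learning, errors measured on the expert's states are known to compound once the learner leaves those states [12]. For this reason Liu et al. [7] train their imitation of Belady's algorithm on the learner's own caches. We know of no earlier worst-case guarantee in terms of $m$.

## 3 Our Contribution

First, we consider any oracle that ranks the pages without looking at the cache. The ranking may change arbitrarily over time. We give one algorithm that satisfies
$$\mathrm{OBJ}\le\mathrm{OPT}+(k-1)\,m\quad\text{always},\qquad \mathbb E[\mathrm{OBJ}]\le\mathrm{OPT}+H_{k-1}\,m .$$
The coefficient $k-1$ is optimal for deterministic algorithms, and $H_{k-1}$ is optimal for randomized ones.

Second, for next-request predictions we obtain regret
$$O\Big(m\log\Big(2+\min\Big\{k,\frac{\eta}{km}\Big\}\Big)\Big),$$
together with a matching lower bound for $\eta\ge m$ and $\mathrm{OPT}\ge 2m$. The same algorithm also has regret $O(\eta)$. Thus $\mathrm{OPT}$ can be replaced by $m$ throughout the regret bound of Theorem 2.1. The new bound is never worse by more than a constant factor, and it can be better by an unbounded factor. We do not retain the exact worst-case ratio $H_k$ of that theorem.

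Third, we show that the restriction to rankings is necessary. If the nomination may be an arbitrary function of the cache, the price of a mistake is $\Theta(k\log(\mathrm{OPT}/m))$ when mistakes are rare. No regret bound of the form $f(k)\,m$ is then possible.

## 4 Problem statement

Let $k\ge2$. We follow the notation of [14]. The request at time $t\le T$ is $\sigma(t)$, and $\nu(t)$ is the time of the next request to that page, or $T+1$ if there is none. A cached page is *optimal* if no cached page has a later next request. The input, including the oracle's output, is fixed independently of the algorithm's random choices. We write $Y+p$ and $Y-p$ for adding and removing a page, and $\log$ for the binary logarithm.

All strategies agree until the cache is full. We omit these $k$ misses from all costs and shift time so that the cache becomes full at time $0$. The common cache $C_0$ contains $\sigma(0)$.

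**Oracles.** A *ranking oracle* supplies a linear order of the pages at each time $t$. It *nominates* the highest page $\mathrm{top}_t(Y)$ of a nonempty set $Y$. The rules BlindOracle and Corrector of [14] both have this form.

A *next-request oracle* supplies an estimate $\omega(t)$ of $\nu(t)$. It ranks pages by their latest predictions, with larger values ranked higher. Its loss is $\eta=\sum_t|\omega(t)-\nu(t)|$. Put $\Delta=\lfloor k/2\rfloor$, and call a prediction *bad* if its error is at least $\Delta/2$. Let $W$ be the number of incorrect predictions and $N$ the number of bad ones. Then $N\le\min\{W,6\eta/k\}$.

**Mistakes.** Belady's algorithm has a choice only among pages that are never requested again. We let it evict the page nominated from its cache whenever that page is optimal, and we break other ties arbitrarily. The number of *mistakes* $m$ is the number of its misses at which the nominated page is not optimal.

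**Forced times.** A time is *forced* if Belady's algorithm misses at that time, and *free* otherwise. A run of Belady's algorithm, restricted to a prefix of the input, is a run of Belady's algorithm on that prefix. Hence the forced times are those at which the optimal cost of the prefix increases. They do not depend on tie-breaking and can be recognized online, as is also used in [4, 13, 15].

**Names.** We give the requested page a new name at every forced time. Its old name becomes *obsolete* and is never requested again. For a next-request oracle, obsolete names are ranked by their last predictions. Otherwise they are ranked arbitrarily. The forced times and the quantities $\nu,\eta,W,N,m$ always refer to the original input.

Our algorithms maintain a simulated cache of $k$ names and pay for each name they load. The real cache follows it in the standard way: on a miss, it evicts a page with no name in the updated simulated cache. Consider the number of simulated pages absent from the real cache. It starts at zero, grows by at most one per simulated load, and drops by one per real miss. It therefore suffices to bound the simulated loads. From now on we call names pages.

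## 5 Algorithms

Both algorithms maintain nested sets of pages. To *update* a set $Y$ at time $t$ is to replace it by
$$F_t(Y)=\begin{cases}Y+\sigma(t),&t\text{ is free},\\ Y-\mathrm{top}_t(Y)+\sigma(t),&t\text{ is forced}.\end{cases}$$
At a free time this is ordinary marking. At a forced time every set makes its own eviction, as in the priority stacks of Mattson et al. [9]. In particular, a marked page can lose its mark.

The first algorithm combines this update with the Partition algorithm of McGeoch and Sleator [10]. It keeps integers $a\le c$, sets $K_a\supseteq\dots\supseteq K_c$, and pages $h_{a+1},\dots,h_c$ called *holes*. The cache is $K_a$ without the holes. Define
$$R_j=(K_a\setminus K_j)\setminus\{h_{a+1},\dots,h_{j-1}\},\qquad n_j=k+c+1-j-|K_j| .$$

> **Algorithm 1: RankedPartition**
>
> Initially $a=c=0$ and $K_0=C_0$. On request $p=\sigma(t)$, execute the applicable one of steps 1–3, and then step 4.
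>
> 1. *If $t$ is forced:* set $e\leftarrow\mathrm{top}_t(K_a)$. For $j=a+1,\dots,c$, if $h_j=e$, set both $h_j$ and $e$ to $\mathrm{top}_t(K_j)$. Then update all sets.
> 2. *If $t$ is free and $p\in K_a$:* update all sets. For $j=a+1,\dots,c$, if $h_j$ is not in the current $R_j$, redraw it uniformly from $R_j$.
> 3. *If $t$ is free and $p\notin K_a$:* update all sets, increase $c$ by one, set $K_c\leftarrow\{\sigma(t-1),p\}$, and draw $h_c$ uniformly from $R_c$.
> 4. Set $a$ to the largest $j$ with $n_j=1$. Forget the sets $K_i$ with $i<a$ and the holes $h_i$ with $i\le a$.

**Theorem 5.1.** *For every ranking oracle, RankedPartition satisfies $\mathbb E[\mathrm{OBJ}]\le\mathrm{OPT}+H_{k-1}m$. For every outcome of its draws, it satisfies $\mathrm{OBJ}\le\mathrm{OPT}+(k-1)m$.*

Replacing the draws by fixed choices gives a deterministic algorithm with the second guarantee.

The second algorithm builds on Marker [6]. It keeps a set $S$, a set $M\subseteq S$ of *marked* pages, and a set $G\subseteq S$ of *protected* pages. Put
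$$c=|S|-k,\qquad U=S\setminus M,\qquad P=S\setminus G .$$
The cache is $S$ without $c$ holes, which form a uniformly random subset of the *pool* $P$. To *reset* $G$ is to give it a new value and draw the holes afresh.

Time is divided into phases, phases into epochs, and epochs into stages. A stage first *waits* for $\Delta$ requests with a large pool. It then *trusts* the predictions and uses a small pool. Waiting plays the role that random evictions play in [14]: it lets time pass cheaply until underestimates become bad.

> **Algorithm 2: WaitAndTrust**
>
> Initially $S=M=G=C_0$, and the algorithm is in phase $0$. On request $p=\sigma(t)$:
>
> 1. If $t$ is free, apply the first applicable rule below, if any. After applying a rule, start a new stage and reset $G\leftarrow\emptyset$.
>    - (i) If $p\notin M$ and $|M|=k$, start a new phase and epoch: $S\leftarrow M$, $M\leftarrow\emptyset$, $B\leftarrow1$, $s\leftarrow0$.
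>    - (ii) If $p\notin S$ and $c=B$, start a new epoch: $B\leftarrow2B$, $s\leftarrow0$.
>    - (iii) If $p\notin G$ and $|G|=k$, set $s\leftarrow s+1$.
> 2. If $t$ is forced, evict $\mathrm{top}_t(S)$ if it is cached and $\mathrm{top}_t(G)$ otherwise. On a miss at a free time, evict a uniformly random cached page of $P$. Serve $p$ and update $S$, $M$ and $G$.
> 3. If this was the $\Delta$-th request of a stage, reset $G$ so that $P$ consists of the $\min\{w_s,|U|\}$ pages of $U$ with the largest predictions, where $w_s=B\cdot2^{2^s}$.

**Theorem 5.2.** *For every next-request oracle and every positive $x\ge\min\{m,W,\eta\}$, WaitAndTrust satisfies*
$$\mathbb E[\mathrm{OBJ}]\le\mathrm{OPT}+O\big(x\log(2+\min\{k,N/x\})\big),$$
*with an absolute implied constant.*

Taking $x=m$ gives the bound in Section 3. Taking $x=\eta$ or $x=W$ gives regret $O(\eta)$ or $O(W)$. If $m=0$, letting $x\to0$ shows that the regret is zero. Neither algorithm needs to know any error measure.

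Both proofs compare the algorithm's sets with an offline run that follows the oracle except for occasional repairs. An updated set moves away from this run only at a repair (Corollary 6.2). Both algorithms pay one load per forced time, and we charge all their other loads to repairs.

## 6 Certificates

**Lemma 6.1.** *Let $X,Y,Z$ be nonempty sets of pages seen before time $t$.*

*(a) If $Y\subseteq Z$, then $F_t(Y)\subseteq F_t(Z)$. At a free time, the difference $Z\setminus Y$ can only lose $\sigma(t)$. At a forced time, it is unchanged if $\mathrm{top}_t(Z)\in Y$, and otherwise $\mathrm{top}_t(Z)$ is replaced in it by the lower page $\mathrm{top}_t(Y)$.*

*(b) $|F_t(Y)\setminus F_t(X)|\le|Y\setminus X|$.*

*Proof.* Both claims are immediate at a free time, even for empty sets. Let $t$ be forced. If $\mathrm{top}_t(Z)\in Y$, then $Y$ and $Z$ lose the same page. Otherwise $Z$ loses a page outside $Y$ and keeps $\mathrm{top}_t(Y)$. This proves (a).

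For (b), the only page that can enter $Y\setminus X$ is $x=\mathrm{top}_t(X)$. This requires $x\in Y$ and $y=\mathrm{top}_t(Y)\ne x$. Then $y$ ranks above $x$, so $y\notin X$, and $y$ leaves $Y\setminus X$. ∎

A *certificate* is a sequence of $k$-sets $X(0)=C_0,X(1),\dots,X(T)$ of original pages such that, for each $t\ge1$:

- $\sigma(t)\in X(t)$;
- $\sigma(t)\in X(t-1)$ if and only if $t$ is free.

A page is renamed only when it is absent from $X(t-1)$. We may therefore regard each $X(t)$ as a set of current names, none of them obsolete.

The certificate makes $r(t)=|F_t(X(t-1))\setminus X(t)|$ *repairs* at time $t$. Let $\rho$ be the minimum total number of repairs of a certificate. Lemma 6.1(b) and the triangle inequality give the following.

**Corollary 6.2.** *If $Y(t)=F_t(Y(t-1))$, then $|Y(t)\setminus X(t)|\le|Y(t-1)\setminus X(t-1)|+r(t)$.*

The next proof adapts the matching argument of [17, 14].

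**Lemma 6.3.** *We have $\rho\le m$. For a next-request oracle, we also have $\rho\le\min\{W,\eta\}$.*

*Proof.* Belady's caches form a certificate with exactly $m$ repairs.

For the second claim, write $\nu(x)$ and $\omega(x)$ for the true and predicted next request of a page $x$. We build a certificate $X$ and a run $A$ of Belady's algorithm together. We maintain a perfect matching between $X$ and $A$ with two properties: common pages are paired with themselves, and each pair $(x,y)\in X\times A$ satisfies $\nu(x)\ge\nu(y)$. We also ensure that the next request lies in both sets or in neither. All of this holds at time $0$.

At a free time, neither set changes. At a forced time, $X$ evicts $j=\mathrm{top}_t(X)$. The run $A$ evicts an optimal page $i$, choosing $i=j$ if possible. If $(j,i)$ is a pair, delete it. Otherwise replace the pairs $(j,y)$ and $(x,i)$ by $(x,y)$, which is allowed because $\nu(x)\ge\nu(i)\ge\nu(y)$. Then pair $\sigma(t)$ with itself.

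Now let $t<T$. The page $\sigma(t+1)$ cannot lie in $X\setminus A$, since its partner would be a different page requested no later. If it lies in $A\setminus X$, put it into $X$ in place of its partner. This is one repair, and it removes one pair of distinct pages. It does not remove $\sigma(t)$ from $X$. The resulting sequence is a certificate.

The number of pairs of distinct pages increases, by one, only when the evicted pages $i\ne j$ were both common to $X$ and $A$. So $\rho$ is at most the number of these events. In such an event $j$ is not optimal in $A$, hence $\nu(j)<\nu(i)$, while $\omega(j)\ge\omega(i)$. The errors of these two predictions therefore sum to at least one.

After the event, neither page is common to both sets at a forced eviction until it has been requested again. Different events thus involve disjoint pairs of predictions, and there are at most $\min\{W,\eta\}$ of them. ∎

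## 7 Upper bounds

Throughout this section, $X$ is a certificate with $\rho$ repairs. In both algorithms only the holes are random. All updated sets and all counters are determined by the input.

### 7.1 RankedPartition

**Lemma 7.1.** *After each request $\sigma(t)$, the following hold.*

1. *The sets $K_j$ are nested and contain $\sigma(t)$. Moreover, $n_a=1$ and $n_j\ge2$ for $a<j\le c$.*
2. *Given the preceding holes, $h_j$ is uniform on $R_j$, and $|R_j|=n_j$.*

*Furthermore, the algorithm loads no page other than the requested one.*

*Proof.* We use induction on $t$. Updates preserve nesting and add $\sigma(t)$ to every set. The set created in step 3 lies in all the others.

Step 1 changes no $n_j$. Step 2 decreases $n_j$ by one exactly when $p\notin K_j$. Step 3 preserves the existing $n_j$ and creates $n_c=k-1$. Step 4 then restores claim 1.

The equality $n_a=1$ says that $|K_a|=k+c-a$. The holes preceding $h_j$ are distinct pages of $K_a\setminus K_j$, so $|R_j|=n_j$.

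It remains to follow the holes. Put $L_j=K_a\setminus K_j$ and $Q_j=\{h_{a+1},\dots,h_j\}$, and use primes for new values. When considering index $j$, condition on the earlier old holes and on their redraws. Then $h_j$ is uniform on $R_j$, and we must show that $h'_j$ is uniform on $R'_j$.

*Step 1.* Let $q_j=\mathrm{top}_t(K_j)$. Let $e_j$ be the value of $e$ after index $j$, with $e_a=q_a$. By Lemma 6.1(a), $L'_j=(L_j+q_j)-q_a$, and the sets $L_j+q_j=K_a\setminus(K_j-q_j)$ increase with $j$. We show by induction on $j$ that
$$Q'_j+q_a=Q_j+e_j,\qquad e_j\in(L_j+q_j)\setminus Q_j. \tag{1}$$
This holds for $j=a$. If it holds for $j-1$, then $e_{j-1}\in R_j+q_j$ and
$$R'_j=(R_j+q_j)-e_{j-1}.$$
The algorithm maps $e_{j-1}$ to $q_j$ and fixes every other value of $h_j$. This is a bijection from $R_j$ to $R'_j$, and it preserves (1). For $j=c$, equation (1) says that the cache loses $e_c$ and gains $p$.

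*Step 2.* The indices with $p\in K_j$ come first and are unaffected. For the remaining indices, $L'_j=L_j-p$. We maintain
$$Q'_j+p=Q_j+e\quad\text{for some }e\in L_j\setminus Q_j,$$
starting with $e=p$ before the first affected index. At index $j$ we then have $e\in R_j$ and $R'_j=R_j-e$. This set is nonempty because $n_j\ge2$.

The hole is redrawn exactly when $h_j=e$, so $h'_j$ is uniform on $R'_j$. After a redraw, taking $e=h'_j$ restores the displayed relation. At the end, either $e=p$ and the cache is unchanged, or the cache loses $e$ and gains $p$.

*Step 3.* The old sets $R_j$ are unchanged. The new set $R_c$ is the old cache without $\sigma(t-1)$. The cache loses $h_c$ and gains $p$.

*Step 4.* If $n_j=1$, then $Q_j=K_a\setminus K_j$. Replacing $a$ by $j$ therefore changes neither the cache nor any $R_i$ with $i>j$. ∎

**Lemma 7.2.** *At all times $c\le\rho$.*

*Proof.* Let $\rho(t)$ be the number of repairs up to time $t$. We show that every stored set satisfies
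$$j+|K_j(t)\setminus X(t)|\le\rho(t). \tag{2}$$
This holds initially, and Corollary 6.2 preserves it under updates.

Suppose step 3 creates index $c$ at time $t$. Then $|K_a(t-1)|=k+c-1-a$. Since $t$ is free, $X(t-1)$ contains the page $p\notin K_a(t-1)$. So it contains at most $k-1$ pages of $K_a(t-1)$, and
$$|K_a(t-1)\setminus X(t-1)|\ge c-a .$$
Inequality (2) for index $a$ gives $c\le\rho(t-1)$. The new set $\{\sigma(t-1),p\}$ lies in $X(t-1)$, so at most $r(t)$ of its pages are outside $X(t)$. This proves (2) for index $c$. ∎

*Proof of Theorem 5.1.* The forced times cost $\mathrm{OPT}$. Charge a miss in step 3 to the index it creates. A miss in step 2 means that $p=h_j$ for some $j$, and we charge it to $j$.

Step 2 can charge $j$ only when $p\notin K_j$. By Lemma 7.1, it then does so with probability at most $1/n_j$. Whether or not it does, $n_j$ decreases by one. The value $n_j$ starts at $k-1$, and the hole is forgotten no later than when $n_j$ reaches one. Hence index $j$ is charged at most $1+(k-2)$ times, and in expectation at most
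$$1+\sum_{n=2}^{k-1}\frac1n=H_{k-1}$$
times. By Lemmas 7.2 and 6.3, at most $m$ indices are created. ∎

### 7.2 WaitAndTrust

We first check that the algorithm is well defined. The rules keep $|M|\le k$ and, from phase 1 on, $c\le B$. Thus $|U|\ge c$ and $w_s\ge c$, so step 3 leaves room for all holes and gives $|G|\le k$. At a free miss, step 1 ensures $|G|<k$, so the pool contains a cached page. Every stage begins at a free time, so $M$ and $G$ are nonempty at forced times.

The holes remain uniform in the pool. At a free time this follows by symmetry. At a forced time, Lemma 6.1(a) shows that either the pool is unchanged or $\mathrm{top}_t(G)$ replaces $\mathrm{top}_t(S)$ in it. In the second case the new page is a hole exactly when the old one was.

Serving a forced request costs one load. Call all other loads *extra*. Phase $0$ has none.

**Lemma 7.3.** *A stage with parameters $B$ and $s$ makes at most $6B\cdot2^s$ extra loads in expectation, including the reset that ends it.*

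*Proof.* A reset loads only former holes, even when it starts a new phase. The two resets thus cost at most $2B$. Each free request outside $S$ increases $c$, so these requests cost at most $B$.

A free request to the pool misses with probability $c/|P|$. While the stage waits, $|P|\ge k/2$, so its at most $\Delta$ such requests cost at most $B$ in expectation.

While the stage trusts, the pool starts with at most $w_s$ pages and never grows. It loses a page at each request to it. These requests cost at most
$$\sum_{u=1}^{w_s}\min\{1,B/u\}\le B+B\ln(w_s/B)\le B+B\cdot2^s .$$
The total is at most $5B+B\cdot2^s$. ∎

Let $\rho_i$ be the number of repairs in phase $i$, and put $b_i=\rho_{i-1}+\rho_i$ for $i\ge1$. At the start of a phase, $M$ is empty or equal to $X(0)$. By Corollary 6.2, $|M\setminus X|\le\rho_{i-1}$ at the end of phase $i-1$. This set becomes $S$, so
$$|S\setminus X|\le b_i\quad\text{throughout phase }i. \tag{3}$$
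In particular, $1\le c\le b_i$ after each request of the phase, and $S$ contains at most $b_i$ obsolete pages. Since $B$ doubles only when $c$ exceeds it, also $B<2b_i$.

Let $N_i$ count the bad predictions carried by pages of $U$ at some moment of phase $i$. A page leaves $U$ only by being requested or by leaving $S$. All of $U$ leaves $S$ when the phase ends, and a page re-enters $S$ only with a new prediction. No prediction is therefore counted in two phases, and
$$\sum_i b_i\le2\rho,\qquad\sum_iN_i\le N. \tag{4}$$

**Lemma 7.4.** *If an epoch of phase $i$ reaches stage $s+2$, then $w_s\le\Lambda_i:=\min\{k,\ 2(N_i+b_i)\}$.*

*Proof.* Stages $s$ and $s+1$ were both ended by rule (iii), which cannot apply during waiting. If step 3 chooses $P=U$, then $G=M$ for the rest of the stage, and rule (i) takes precedence over rule (iii). Hence $|U|>w_s$ at step 3 of stage $s$, and $|U|>w_{s+1}$ at step 3 of stage $s+1$. The set $U$ starts the phase with $k$ pages and never grows, so $w_s\le k$.

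While stage $s$ trusts, its pool lies in $U$ and shrinks from $w_s$ pages to $c\le B\le w_s/2$ pages. So at least $w_s/2$ requests are made to pool pages. If all these pages carried bad predictions, then $N_i\ge w_s/2$, and we are done. Otherwise one of them, requested at some time $t$, had a prediction below $\theta=t+\Delta/2$.

Two properties hold while a stage trusts:

- the largest prediction in $G\setminus M$ never increases;
- no prediction in $G\setminus M$ exceeds a prediction in $P$.

The first follows from Lemma 6.1(a). The second holds right after step 3. By the first property, it persists for the pages that stay in $P$. The only page that can enter $P$ is the top page of the old $G$, and the new $G\setminus M$ lies in the old $G$. So it holds for entering pages too.

It follows that all predictions in $G\setminus M$ are below $\theta$ from time $t$ to the end of stage $s$. At that moment, at most $|P|\le B$ pages of $U$ have predictions of at least $\theta$. By Lemma 6.1(a), applied to $M\subseteq S$, this number cannot increase during the rest of the phase.

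Step 3 of stage $s+1$ follows a request at some time $t'\ge t+\Delta$. Consider $U$ at that moment. Disregard its at most $B$ pages with predictions of at least $\theta$, and its at most $b_i$ obsolete pages. Each remaining page has its prediction below $t+\Delta/2$ and its true next request after $t+\Delta$. Its prediction is therefore bad, and
$$N_i\ge w_{s+1}-B-b_i\ge w_s/2-b_i .\qquad∎$$

*Proof of Theorem 5.2.* Consider an epoch of phase $i$ whose last stage has number $L$. If $L\ge2$, Lemma 7.4 gives $2^{L-2}\le\log(\Lambda_i/B)$. In all cases $2^L\le4\log(2+\Lambda_i/B)$. By Lemma 7.3, the expected number of extra loads in the epoch is at most
$$12B\cdot2^L\le48B\log\Big(2+\frac{\Lambda_i}{B}\Big)\le48B\Big(\log\Big(2+\frac{\Lambda_i}{b_i}\Big)+\log\frac{2b_i}{B}\Big).$$
Summing over the powers of two $B<2b_i$, we find that phase $i$ contributes
$$O\big(b_i\log(2+\min\{k,N_i/b_i\})\big).$$

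The function $y\log(2+z/y)$ is concave, homogeneous of degree one, and nondecreasing in both variables. By (4), the sum over phases is $O(\rho\log(2+N/\rho))$. It is also $O(\rho\log(2+k))$. Both bounds are nondecreasing in $\rho$, and $\rho\le x$ by Lemma 6.3. If $\rho=0$, then (3) shows that phase $0$ never ends, and there are no extra loads. ∎

## 8 Lower bounds

The following bounds use only $k+1$ pages and next-request oracles. Revealing a random permutation gradually is a classical device [6]. Revealing it in batches of halving size, as in part (c), follows [15].

**Theorem 8.1.** *Let $k\ge2$.*

*(a) For every deterministic algorithm and all integers $n\ge m\ge0$, there is an input with $\mathrm{OPT}=n$, at most $m$ mistakes, and $\mathrm{OBJ}\ge n+(k-1)m$.*

*(b) For every $n$ and $\mu\in[0,1]$, there is a distribution of inputs with $\mathrm{OPT}=n$ and $\mathbb E[m]=\mu n$ on which every algorithm has expected regret at least*
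$$n\big(\mu H_{k-1}-\max\{0,2\mu-1\}\big).$$

*(c) For all integers $m\ge1$ and $n\ge2m$, and every $\eta\ge m$, there is a distribution of inputs with $\mathrm{OPT}=n$, at most $m$ mistakes and loss at most $\eta$ on which every algorithm has expected regret*
$$\Omega\Big(m\log\Big(2+\min\Big\{k,\frac{\eta}{km}\Big\}\Big)\Big).$$

For every $\mu\le\frac12$, part (b) matches Theorem 5.1 exactly, even if the algorithm knows $\mu$.

*Proof.* The inputs consist of rounds. Before a round, the last $k$ requests are distinct, and $z$ denotes the remaining page. A round is specified by an ordering $(z,u_1,\dots,u_k)$ of all pages and by lengths $\ell_1<\dots<\ell_d=k$. It has three parts:

1. a *preamble*, which repeats the last $k$ requests;
2. a request to $z$;
3. $d$ *blocks*, where block $i$ requests the first $\ell_i$ pages of the ordering.

Belady's algorithm misses once per round, at $z$, and evicts $u_k$. Every algorithm misses at least once in the first two parts, since they contain all $k+1$ pages. Every miss in a block therefore adds to the regret. Call the page absent from the algorithm's cache its *hole*. A block causes a miss whenever it contains the page that is the hole at its start.

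For (a) and (b), take $\ell_i=i+1$ for $1\le i\le k-1$. The first page $f$ of each preamble receives prediction $T+1$, and all other predictions are $T$. A round contains a mistake exactly when $u_k\ne f$.

**(a)** In $m$ rounds, choose $u_i$ just before block $i$. Take the hole if it has not yet been placed in the ordering, and any unplaced page otherwise. Each of the $k-1$ blocks then causes a miss. In the other $n-m$ rounds, take $u_k=f$.

**(b)** Choose the rounds independently. With probability $\mu$, take $u_1=f$ and order the remaining pages uniformly at random. Otherwise take $u_k=f$.

In a round of the first type, block $i\ge2$ causes a miss with probability at least $1/(k-i+1)$. These probabilities sum to $H_{k-1}-1$. The hole before block 1 is independent of the type of the round. If it is $f$, a round of the first type also has a miss in block 1. If it is not $f$, a round of the second type has a miss in some block. The expected regret per round is thus at least
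$$\mu(H_{k-1}-1)+\min\{\mu,1-\mu\},$$
which is the claimed amount.

**(c)** We construct $m$ random rounds. We then bring $\mathrm{OPT}$ up to $n$ with one-block rounds that keep the preamble's order and have exact predictions. In what follows, every prediction depends only on its position in the input, so predictions reveal no random choices.

Suppose first that $\eta\ge8km$. Put
$$d=\Big\lfloor\log\min\Big\{k,\frac{\eta}{4km}\Big\}\Big\rfloor\ge1,\qquad \ell_i=k+1-2^{d-i}.$$
Obtain $(u_1,\dots,u_k)$ from the preamble by shuffling its last $2^d$ pages uniformly. In the preamble, predict for these pages the time of the request to $z$. Make all other predictions exact.

Each block contains a random half of the shuffled pages not yet revealed, together with all other pages. It causes a miss with probability at least $\frac12$, so the total expected regret is at least $md/2$. Each round has at most one mistake, and its loss is at most
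$$\sum_{i=1}^d2^{d-i}\,ik+(d+2)k\le4k\cdot2^d\le\eta/m,$$
where the term $(d+2)k$ accounts for $u_k$.

Now suppose that $m\le\eta<8km$. It suffices to force regret $m/2$. Let $O$ be the list of the first $k-2$ pages of the preamble, and let $x,y$ be its last two pages in random order. Use the modified round
$$\text{preamble},\ z,\ O,\ x,\ y,\ z,\ O,\ y .$$
In the preamble, predict for both $x$ and $y$ the time of the displayed request to $x$. Make all other predictions exact, so that the loss of the round is one.

Belady's algorithm misses twice, evicting $y$ and then $x$. Only the first nomination can be a mistake. Any algorithm misses at least once up to the first request to $z$, and at least once after the displayed request to $x$. With probability at least $\frac12$, its hole after the first $z$ is not $y$, and then it also misses in between. ∎

## 9 Oracles that inspect the cache

A *general oracle* supplies, at each time, an arbitrary map that nominates one page from every $k$-set. Mistakes are defined as in Section 4. Lemma 6.1 has no analogue here, and the effect of one mistake can be large.

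**Theorem 9.1.** *(a) For all $k\ge3$ and $D,m\ge1$, there are a general oracle and a distribution of inputs with exactly $m$ mistakes and*
$$\mathrm{OPT}=m\big(6^D+1+6(k-2)D\big)$$
*on which every algorithm has expected regret at least $kDm/6$.*

*(b) Given $n\ge m\ge1$, a randomized algorithm achieves regret at most $km\ln(ekn/m)$ on all inputs with $\mathrm{OPT}\le n$ and at most $m$ mistakes.*

For the parameters in (a) with $6^D\ge k$, both bounds are $\Theta(km\log(\mathrm{OPT}/m))$.

*Proof.* **(a)** Use $m$ independent rounds, each on new pages. A round draws $J$ uniformly from $\{1,\dots,6\}^D$ and proceeds as follows.

1. Request $6^D$ *keys*, indexed by $\{1,\dots,6\}^D$, and then one separator page.
2. For $i=1,\dots,D$, request six groups of $k-2$ new pages, and then request group $J_i$ again.
3. Request key $J$ again.

At any time, at most $k-1$ of the pages seen so far will be requested again. So Belady's algorithm always evicts a page that never returns, and it misses only on first requests. This gives the stated value of $\mathrm{OPT}$.

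During part 1, the oracle nominates $\sigma(t-1)$ whenever the set contains it. During iteration $i$ of part 2, suppose the set contains exactly one key $J'$ of the round. The oracle then nominates a page that is neither this key nor in the current group $J'_i$. All other nominations are fixed arbitrarily. These maps reveal nothing about $J$.

In part 1, Belady's algorithm follows every nomination except that of key $J$. It thus enters part 2 holding $J$ and no other key of the round. All later nominations from its cache in this round are optimal. Hence the round has exactly one mistake.

An online algorithm also misses on all first requests. Just before group $J_i$ is repeated, $J_i$ is uniform and independent of the past. The expected number of cached pages of that group is therefore at most $k/6$. The repetition costs at least $k-2-k/6\ge k/6$ misses in expectation.

**(b)** A *hypothesis* selects at most $m$ of the first $n$ forced times and, for each of them, one of the $k$ cache positions. It evicts from that position at the selected times and follows the oracle otherwise. The number of hypotheses is
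$$Z\le\sum_{i\le m}\binom ni k^i\le(ekn/m)^m .$$

Discard a hypothesis when it would miss at a free time. The hypothesis describing Belady's run is never discarded. Order the hypotheses uniformly at random, and always follow the first surviving one.

The $i$-th hypothesis is followed only if it outlives all earlier ones, which has probability at most $1/i$. The expected number of switches is thus at most $H_Z-1\le\ln Z$. Each switch costs at most $k$ loads, and all other loads occur at forced times, at most one per time. ∎

## 10 Conclusion

The accuracy of a ranking on Belady's own run is enough for a worst-case guarantee. A mistake costs exactly $k-1$ misses for deterministic algorithms and $H_{k-1}$ for randomized ones. For next-request predictions, the number of mistakes can replace $\mathrm{OPT}$ in the optimal regret bound. Oracles that inspect the cache admit no bounded price per mistake.

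We leave three questions open:

- What is the exact randomized ratio when the mistake rate is known and exceeds $\frac12$? Our upper and lower bounds differ there by at most one.
- Can one algorithm satisfy Theorem 5.2 while keeping the exact coefficient $H_{k-1}$?
- Is there a bounded price per mistake for weighted caching?

## References

1. A. Antoniadis, J. Boyar, M. Eliáš, L. M. Favrholdt, R. Hoeksma, K. S. Larsen, A. Polak, B. Simon. Paging with succinct predictions. ICML 2023. arXiv:2210.02775.
2. A. Antoniadis, C. Coester, M. Eliáš, A. Polak, B. Simon. Online metric algorithms with untrusted predictions. ICML 2020.
3. L. A. Belady. A study of replacement algorithms for a virtual-storage computer. *IBM Systems Journal* 5, 1966.
4. P. Chen, H. Zhao, X. Tang, Y. Wang, S. Deng. Towards optimal robustness in learning-augmented paging. ICML 2026. arXiv:2606.01342.
5. Y. Emek, S. Kutten, Y. Shi. Online paging with a vanishing regret. ITCS 2021. arXiv:2011.09439.
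6. A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, N. Young. Competitive paging algorithms. *Journal of Algorithms* 12, 1991.
7. E. Z. Liu, M. Hashemi, K. Swersky, P. Ranganathan, J. Ahn. An imitation learning approach for cache replacement. ICML 2020.
8. T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM* 68, 2021.
9. R. L. Mattson, J. Gecsei, D. R. Slutz, I. L. Traiger. Evaluation techniques for storage hierarchies. *IBM Systems Journal* 9, 1970.
10. L. McGeoch, D. Sleator. A strongly competitive randomized paging algorithm. *Algorithmica* 6, 1991.
11. D. Rohatgi. Near-optimal bounds for online caching with machine learned advice. SODA 2020. arXiv:1910.12172.
12. S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS 2010.
13. K. A. Sadek, M. Eliáš. Algorithms for caching and MTS with reduced number of predictions. ICLR 2024. arXiv:2404.06280.
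14. D. Skachkov, D. Ponomaryov, Y. Dorn, A. Demin. Learning-augmented online caching: new upper bounds. arXiv:2410.01760.
15. D. Skachkov, D. Ponomaryov, Y. Dorn, A. Demin. Optimal consistency, robustness, and smoothness for learning-augmented caching. arXiv:2612.49603.
16. D. Sleator, R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28, 1985.
17. A. Wei. Better and simpler learning-augmented online caching. APPROX/RANDOM 2020. arXiv:2005.13716.
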